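\documentclass[10pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\ot}{\mathrm{OT}}
\newcommand{\W}{\mathrm{W}}
\newcommand{\VR}{\mathrm{VR}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\diff}{\,\mathrm{d}}

\begin{document}

\begin{flushleft}
{\Large\textbf{An Elementary Proof of the Subsampling Rate for Mean Persistence Measures}}
\end{flushleft}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\section*{Abstract}
The persistence diagram of a large point cloud can be estimated by averaging the diagrams of $B$ random subsamples of size $n$. Cao and Monod bounded the error of this estimator by combining a convergence theorem for expected persistence diagrams, a Wasserstein stability theorem, and covering estimates. We give a one-page proof of their theorem that needs none of these. The only result on persistence it uses is the interval decomposition that defines the diagram. The resulting bound is also stronger: the term $B^{-1/2}$ disappears, and the two rates in $n$ are replaced by a single faster one, whose exponent is optimal. The same bound holds, up to a constant, for empirical Fr\'echet means.

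\paragraph{Keywords:} Convexity; multiple subsampling; persistence measures; Vietoris--Rips filtration.

\section{Introduction}
\label{sec:intro}

Persistent homology records the scales at which topological features of a dataset appear and disappear. Its cost grows quickly with the number of data points, so a common remedy is to compute it on several small random subsets and average the results. One then needs to know how far this average is from the diagram of the full dataset.

The main theorem of \citet[Theorem 11]{CM} answers this question for the Vietoris--Rips (VR) filtration. Let $\X\subset\mathbb{R}^m$ have $N$ points and diagram $D[\X]$. Draw $B$ subsamples of $n$ points each from an $(a,b,r_0)$-standard distribution on $\X$, and let $\bar D$ be the average of their diagrams, viewed as measures. For $1\le p<\infty$ and $\theta=p/b-1$, the theorem states that
\begin{equation}\label{eq:CM}
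\E[\ot_p^p(\bar D,D[\X])]\le O(B^{-1/2})+O(r_0^p)+
\begin{cases}
O(n^{-\theta}) & \text{if } p>b,\\
O\big((\log n/n)^{\theta+1}\big) & \text{if } p\le b.
\end{cases}
\end{equation}
Here $\ot_p$ is the optimal partial transport distance. The implied constants depend on $N$, as Cao and Monod point out in their Section 3.2.2. This paper gives a short, self-contained proof of \eqref{eq:CM}.

\subsection{Related Work}

\citet{CGLM} obtained bottleneck convergence rates for the diagram of one sample, and \citet{CFLMRW} analyzed averages of persistence landscapes over many subsamples. \citet{ACD} studied Wasserstein convergence for one sample in a different setting, that of \v{C}ech diagrams of submanifolds.

The only proof of \eqref{eq:CM} known to us is the original one, which splits the error into variance and bias. The variance is controlled by a theorem of \citet{DLb}, whose proof is a multiscale transport construction. The bias is reduced to a $p$-Hausdorff distance through a Jensen inequality of \citet{DLa} and the Wasserstein stability theorem of \citet{ST}. That distance is then estimated using covering numbers, with separate integrations for $p>b$ and $p\le b$.

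Our argument borrows several ideas, each of which we prove in the form we need. The convexity of $\ot_p^p$ is due to \citet{DLa}. Cao and Monod apply it to the population mean, and we apply it to the empirical mean. \citet[Corollary 7]{Jardine} showed that a dense subset has the same VR homotopy type as the whole set at any scale followed by a long enough gap in the pairwise distances. Restricting a persistence module to a discrete set of scales rounds its diagram; this is the pixelization of \citet{CCGGO}. Our union bound and two-point example are simple versions of arguments in \citet{CGLM}.

\subsection{Contributions}

We shorten the proof of \eqref{eq:CM} in three places.
\begin{itemize}
\item Averaging transport plans reduces the problem to $B=1$. No population mean or variance estimate is needed.
\item Rounding to the gaps in the pairwise distances makes the diagram of a subsample \emph{equal} to that of $\X$. This gives a matching directly, so neither Wasserstein nor bottleneck stability is needed.
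\item A union bound over the points of $\X$ and one integral replace the $p$-Hausdorff distance, the covering numbers, and the case distinction.
\end{itemize}
The outcome is the bound $O(r_0^p)+O(n^{-p/b})$ for every $B\ge1$ and every finite metric space, with explicit constants.

\subsection{Outline}
Section~\ref{sec:background} fixes notation. Section~\ref{sec:subsampling} states three lemmas and deduces the theorem. Section~\ref{sec:parameters} examines the dependence on the parameters, and Section~\ref{sec:discussion} discusses the scope of the method. The remaining proofs are in the supplementary materials.

\section{Persistence Diagrams and Persistence Measures}
\label{sec:background}

Throughout, $(\X,d)$ is a metric space with $N$ points and $1\le p<\infty$. We fix a coefficient field and a homological degree $k\ge0$.

\subsection{Persistence Diagrams}

A finite sequence of finite-dimensional vector spaces and linear maps is a direct sum of interval modules, and the multiset of intervals depends only on its isomorphism class \citep{ZC}. This \emph{interval decomposition} defines persistence diagrams, as follows.

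For nonempty $S\subseteq\X$ and $t\ge0$, the complex $\VR(S,t)$ consists of the nonempty subsets of $S$ of diameter at most $t$. It changes only at scales in the finite set
\[
T=\{d(x,y):x,y\in\X\},
\]
and it is a full simplex at $t=\max T$. The reduced homology $\tilde H_k(\VR(S,t))$, $t\ge0$, therefore decomposes into intervals $[u,v)$ with $u,v\in T$. The \emph{persistence diagram} $D[S]$ is the multiset of the corresponding points $(u,v)$ in $\Omega=\{(u,v)\in\mathbb{R}^2:u<v\}$. Reduced homology merely omits the interval $[0,\infty)$ in degree $0$, which is common to all $S$. Each interval is created by its own $k$-simplex, so $D[S]$ has at most
\[
M=\binom{N}{k+1}
\]
points. If all degrees are pooled into one diagram, the bounds below hold with $M=2^N$, by summing over $k$.

A \emph{matching} of two diagrams pairs some points of the first bijectively with some points of the second, and pairs each remaining point with a point of the diagonal $\partial\Omega$. Its cost is the sum of $\|z-z'\|_p^p$ over all pairs $(z,z')$. The infimum of the costs is $\W_p^p$, the $p$th power of the \emph{Wasserstein distance}.

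\subsection{Persistence Measures}

We identify a diagram with the sum of the Dirac masses at its points. Let $\overline\Omega=\Omega\cup\partial\Omega$. A \emph{plan} between finite measures $\mu,\nu$ on $\Omega$ is a Radon measure $\Pi$ on $\overline\Omega\times\overline\Omega$ whose marginals, restricted to $\Omega$, are $\mu$ and $\nu$. Following \citet{DLa}, set
\[
\ot_p^p(\mu,\nu)=\inf_\Pi\int\|z-z'\|_p^p\diff\Pi(z,z').
\]
A matching gives a plan of the same cost, so $\ot_p\le\W_p$ on diagrams.

\section{Multiple Subsampling on a Finite Space}
\label{sec:subsampling}

Let $a,b>0$ and $r_0\ge0$. We assume that $\pi$ is an \emph{$(a,b,r_0)$-standard} probability measure on $\X$, meaning that metric balls satisfy
\begin{equation}\label{eq:standard}
\pi(\mathcal{B}(x,r))\ge\min(1,ar^b)\qquad\text{for all }x\in\X\text{ and }r>r_0.
\end{equation}
Let $S_n$ be the set of points obtained in $n$ independent draws from $\pi$, and let $S_n^{(1)},\dots,S_n^{(B)}$ be independent copies of $S_n$. For nonempty $S\subseteq\X$, write
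\[
h(S)=\max_{x\in\X}\min_{y\in S}d(x,y)
\]
for the Hausdorff distance between $S$ and $\X$.

\subsection{Mean Persistence Measures}

The estimator in \eqref{eq:CM} is the \emph{mean persistence measure} $\bar D=\frac1B\sum_{i=1}^BD[S_n^{(i)}]$. We bound its error with three lemmas, proved in Appendix~\ref{app:main}.

\paragraph{Averaging.} The error of an average is at most the average of the errors.

\begin{lemma}\label{lem:average}
For finite measures $\mu_1,\dots,\mu_B,\nu$ on $\Omega$,
\[
\ot_p^p\Big(\frac1B\sum_{i=1}^B\mu_i,\ \nu\Big)\le\frac1B\sum_{i=1}^B\ot_p^p(\mu_i,\nu).
\]
\end{lemma}

\paragraph{Rounding.} Cut $T$ into blocks at every gap longer than $2h(S)$. Each block has width at most $N^2h(S)$. When every coordinate is rounded up to the end of its block, $D[S]$ and $D[\X]$ agree off the diagonal. This gives the following estimate.

\begin{lemma}\label{lem:round}
For every nonempty $S\subseteq\X$,
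\[
\W_p^p(D[S],D[\X])\le 2MN^{2p}\,h(S)^p.
\]
\end{lemma}

\paragraph{Sampling.} The distance $h(S_n)$ is large only if the sample misses one of $N$ balls.

\begin{lemma}\label{lem:sample}
For every $n\ge1$,
\[
\E[h(S_n)^p]\le r_0^p+\frac{N\,\Gamma(1+p/b)}{(an)^{p/b}}.
\]
\end{lemma}

\paragraph{Convergence Rate.} The theorem follows by applying the three lemmas in order.

\begin{theorem}\label{thm:main}
Let $\X$ be a metric space with $N$ points, let $\pi$ be an $(a,b,r_0)$-standard probability measure on $\X$, and let $1\le p<\infty$. For all $n,B\ge1$,
\begin{equation}\label{eq:main}
\E[\ot_p^p(\bar D,D[\X])]\le R_n:=2MN^{2p}\left(r_0^p+\frac{N\,\Gamma(1+p/b)}{(an)^{p/b}}\right).
\end{equation}
In particular, \eqref{eq:CM} holds, with constants depending only on $N,p,a,b$.
\end{theorem}

\begin{proof}
Each $S_n^{(i)}$ has the law of $S_n$. By Lemmas~\ref{lem:average}, \ref{lem:round} and~\ref{lem:sample},
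\[
\E[\ot_p^p(\bar D,D[\X])]\le\E[\W_p^p(D[S_n],D[\X])]\le2MN^{2p}\,\E[h(S_n)^p]\le R_n.
\]
Both cases of \eqref{eq:CM} follow, because $M\le2^N$, $n^{-p/b}\le n^{-\theta}$, and $n^{-p/b}\le(2\log n/n)^{\theta+1}$ for $n\ge2$.
\end{proof}

\subsection{Fr\'echet Means}

The measure $\bar D$ is usually not a diagram. To obtain a diagram, one can take an empirical Fr\'echet mean $\widehat{\mathrm{Fr}}$, that is, a global minimizer of $D\mapsto\frac1B\sum_i\W_p^p(D,D[S_n^{(i)}])$. A population Fr\'echet mean $\mathbf{Fr}$ minimizes $D\mapsto\E[\W_p^p(D,D[S_n])]$. \citet[Theorem 18]{CM} bound the bias up to an additive Fr\'echet variance. They have no bound for the total error, because the rate at which $\widehat{\mathrm{Fr}}$ approaches $\mathbf{Fr}$ is unknown. The standard device of comparing a minimizer with a fixed competitor, here $D[\X]$, avoids that question.

\begin{corollary}\label{cor:frechet}
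In the setting of Theorem~\ref{thm:main}, any choice of Fr\'echet means satisfies
\[
\E[\W_p^p(\widehat{\mathrm{Fr}},D[\X])]\le2^pR_n
\qquad\text{and}\qquad
\W_p^p(\mathbf{Fr},D[\X])\le2^pR_n.
\]
\end{corollary}

\section{The Role of the Parameters}
\label{sec:parameters}

\paragraph{Number of Subsamples.} The bound \eqref{eq:main} does not involve $B$, and its proof does not use independence between subsamples. Taking more subsamples may reduce the actual error, but $B$ need not grow with $n$ to attain this rate.

\paragraph{Subsample Size.} No bound that is uniform in $(\X,\pi)$ for given $N,a,b,r_0$ can have a better exponent in general.

\begin{proposition}\label{prop:sharp}
For all $a,b>0$ and $n\ge1$, there is a two-point set $\X\subset\mathbb{R}$ with an $(a,b,0)$-standard measure such that, in degree $0$ and for every $B$,
\[
\E[\ot_p^p(\bar D,D[\X])]\ge2^{-p}(2an)^{-p/b}.
\]
\end{proposition}

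\paragraph{Size of the Dataset.} As in \eqref{eq:CM}, the constants depend on $N$. They can be reduced by quoting the bottleneck stability theorem \citep[Theorem 3.1]{CCGMO}, which provides a matching of $D[S]$ and $D[\X]$ that moves each coordinate by at most $2h(S)$. This matching has at most $2M$ pairs, each of cost at most $2(2h(S))^p$. The factor $2MN^{2p}$ may therefore be replaced by $2^{p+2}M$ throughout. This refinement is not needed for \eqref{eq:CM}.

\section{Discussion}
\label{sec:discussion}

The variance term in \eqref{eq:CM} comes from comparing $\bar D$ with $D[\X]$ through the population mean, and a direct comparison removes it. Convexity also reduces the other two averaging results of \citet[Theorems 5 and 17]{CM}, on vectorizations and on compact sets, to the case $B=1$. Our rounding argument requires $\X$ to be finite, however, so it does not replace the stability theorems used there. The variance theorem of \citet{DLb} remains the relevant tool when the target is the expected diagram itself.

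\newpage
\appendix
\section*{Supplementary Materials}

\section{Proofs for Mean Persistence Measures}
\label{app:main}

\begin{proof}[Proof of Lemma~\ref{lem:average}]
If $\Pi_i$ is a plan between $\mu_i$ and $\nu$, then $\frac1B\sum_i\Pi_i$ is a plan between $\frac1B\sum_i\mu_i$ and $\nu$. Its cost is the average of the costs of the $\Pi_i$. Take the infimum over each $\Pi_i$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
Put $h=h(S)$ and $\varepsilon=N^2h$, and let
\[
G=\{t\in T:\ (t,t+2h]\cap T=\emptyset\}.
\]
Since $\max T\in G$, each $t\in T$ can be rounded up to $t^+=\min\{g\in G:g\ge t\}$. Walk from $t$ to $t^+$ through consecutive elements of $T$. There are at most $\binom N2$ steps. Each starts outside $G$, and so has length at most $2h$. Hence
\begin{equation}\label{eq:round}
t^+-\varepsilon\le t\le t^+\qquad\text{for all }t\in T.
\end{equation}

\emph{The two modules agree on $G$.} Let $\rho:\X\to S$ send each point to a nearest point of $S$, so that $\rho$ fixes $S$. Let $g\in G$, and let $\sigma$ be a simplex of $\VR(\X,g)$. By the triangle inequality, $\sigma\cup\rho(\sigma)$ has diameter at most $g+2h$. This diameter belongs to $T$, so it is at most $g$. Thus $\rho$ is a simplicial retraction of $\VR(\X,g)$ onto $\VR(S,g)$. It is homotopic to the identity of $\VR(\X,g)$ along straight lines in the simplices $\sigma\cup\rho(\sigma)$. The inclusions therefore induce isomorphisms
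\[
\tilde H_k(\VR(S,g))\xrightarrow{\ \cong\ }\tilde H_k(\VR(\X,g)),\qquad g\in G.
\]
These commute with the maps between scales, which are also induced by inclusions. So the two persistence modules are isomorphic after restriction to $G$.

\emph{The rounded diagrams agree.} Restriction to $G$ turns an interval $[u,v)$ into
\[
[u,v)\cap G=[u^+,v^+)\cap G.
\]
This set is empty if $u^+=v^+$, and otherwise it determines $(u^+,v^+)$. By uniqueness of the interval decomposition over $G$, the points with $u^+<v^+$ in $D[S]$ and in $D[\X]$ are in a bijection that preserves $(u^+,v^+)$.

\emph{The matching.} Pair these points by that bijection. By \eqref{eq:round}, paired points differ by at most $\varepsilon$ in each coordinate, so each pair costs at most $2\varepsilon^p$. Every other point $(u,v)$ of either diagram has $v\le v^+=u^+\le u+\varepsilon$, and we pair it with $(u,u)$ at cost at most $\varepsilon^p$. The total cost is at most $\varepsilon^p$ per point, and the two diagrams together have at most $2M$ points.
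\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sample}]
Let $r>r_0$. If $h(S_n)>r$, then all $n$ draws miss $\mathcal{B}(x,r)$ for some $x\in\X$. By \eqref{eq:standard},
\[
\mathbb{P}(h(S_n)>r)\le N\big(1-\min(1,ar^b)\big)^n\le Ne^{-anr^b}.
\]
Bounding the probability by $1$ for $r\le r_0$ and substituting $s=anr^b$, we get
\[
\E[h(S_n)^p]=\int_0^\infty pr^{p-1}\,\mathbb{P}(h(S_n)>r)\diff r
\le r_0^p+N\int_0^\infty pr^{p-1}e^{-anr^b}\diff r
=r_0^p+\frac{N\,\Gamma(1+p/b)}{(an)^{p/b}}.\qedhere
\]
\end{proof}

\section{Proofs for Fr\'echet Means and the Lower Bound}

\begin{proof}[Proof of Corollary~\ref{cor:frechet}]
Let $Q$ be a finitely supported probability measure on diagrams, and let $F$ minimize $\int\W_p^p(\,\cdot\,,D)\diff Q(D)$. The triangle inequality, followed by the minimality of $F$ against $D[\X]$, gives
\[
\W_p^p(F,D[\X])\le2^{p-1}\int\big(\W_p^p(F,D)+\W_p^p(D,D[\X])\big)\diff Q(D)
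\le2^p\int\W_p^p(D,D[\X])\diff Q(D).
\]
For the first claim, let $Q$ be the empirical law of the $D[S_n^{(i)}]$ and take expectations. For the second, let $Q$ be the law of $D[S_n]$. In both cases the right side becomes $2^p\,\E[\W_p^p(D[S_n],D[\X])]$, which is at most $2^pR_n$ by Lemmas~\ref{lem:round} and~\ref{lem:sample}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
Let $\ell=(2an)^{-1/b}$, $\X=\{0,\ell\}$ and $\pi(\{\ell\})=1/(2n)$. A ball of radius $0<r\le\ell$ has mass at least $1/(2n)=a\ell^b\ge ar^b$, and a larger ball has mass $1$. So \eqref{eq:standard} holds with $r_0=0$.

In degree $0$, the diagram $D[\X]$ is the single point $(0,\ell)$, and a singleton has empty diagram. Hence $\bar D=(1-q)\delta_{(0,\ell)}$, where $q$ is the fraction of subsamples that are singletons. Every plan between $\bar D$ and $D[\X]$ must bring mass at least $q$ from the diagonal to $(0,\ell)$, at cost at least $2(\ell/2)^p$ per unit mass. Since $\E[q]\ge(1-\frac1{2n})^n\ge\frac12$, the expected error is at least $(\ell/2)^p$.
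\end{proof}

\end{document}
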